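# Limits of Spectral Modification: Tight Bounds for the Cuts Found by One Eigenvector

Claude

*Autonomous unpublished manuscript*

## Abstract

Koutis and Le showed that every graph $G$ has a cut-similar 'spectral maximizer', whose generalized eigenvalue estimates the sparsest cut of $G$ within polylogarithmic factors, simultaneously for all demand graphs. We study the cuts that such a modification actually produces. Suppose that the Laplacian of $G$ is replaced by an arbitrary positive semidefinite matrix with the same kernel, chosen before the demands are known, and that the lowest generalized eigenvector is rounded by a sweep. We prove that the best possible approximation ratio on weighted $n$-vertex graphs is $\Theta(\log^2 n)$. The lower bound holds on a tree, and it assumes neither cut similarity nor any limit on computation. The matrix attaining the upper bound need not be a Laplacian. We also show that an exact maximizer always yields good sweep cuts, but that spectral closeness to it is not enough. There are weighted graphs, within a constant spectral factor of their maximizers, on which standard spectral partitioning misses the conductance by a factor of $n^{1-\varepsilon}$.

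## 1 Introduction

Spectral partitioning computes an eigenvector of a graph, sorts the vertices by its entries, and returns the best prefix. The method is fast, but its output can be polynomially far from optimal [6], even when all eigenvectors are tried [7].

Koutis and Le [10] proposed to address this by changing the graph. For each $G$ they construct a cut-similar graph $H$ whose eigenvalue is within a polylogarithmic factor of the optimal cut ratio. A single $H$ works for every demand graph $B$, so the result also covers the supervised clustering problems of [2]. Their practical algorithm then aims at a graph that is spectrally close to $H$.

These guarantees concern an eigen*value*, whereas a clustering is read from an eigen*vector*. In this paper we determine how good the resulting cut can be made by any modification that does not depend on $B$. We also show that its quality is not preserved by spectral similarity.

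## 2 Rounding after Modification: High-level Overview and Context

### 2.1 Modifiers and Sweep Cuts

Throughout, $G=(V,E,w)$ is a connected weighted graph on $n$ vertices, with Laplacian $L_G$. A **demand graph** $B$ is any nonzero graph on $V$ with nonnegative weights. The generalized conductance is
$$\phi(G,B)=\min_{\emptyset\ne S\subsetneq V}\frac{cut_G(S)}{cut_B(S)}.$$
The standard conductance corresponds, within a factor of 2, to the demand graph $K$ with weights $\deg_G(u)\deg_G(v)/vol_G(V)$.

A **modifier** is a symmetric positive semidefinite matrix $Q$ whose kernel consists of the constant vectors. This includes the Laplacian of any connected graph on $V$, and the Schur complement of any connected graph with additional vertices. We let
$$\lambda_2(Q,B)=\min_x \frac{x^TQx}{x^TL_Bx},$$
and we call a minimizer a **lowest eigenvector** of $(Q,B)$. A **sweep cut** of $x$ is a nontrivial cut with $x\geq\theta$ on one side and $x\le\theta$ on the other, for some $\theta$. Our upper bounds never need to split ties, and our lower bounds hold however ties are split.

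We write $ratio(G,Q,B)$ for the smallest value of $cut_G(S)/cut_B(S)$ over the sweep cuts of a lowest eigenvector, divided by $\phi(G,B)$. All our bounds hold for every choice of lowest eigenvector. Finally, two graphs $G,H$ are **$\delta$-spectrally similar** if $L_G/\delta\preceq L_H\preceq \delta L_G$.

### 2.2 Paths, Spiders and Hidden Cuts

A gap between $\lambda_2$ and $\phi$ does not by itself bound the ratio from below. Consider the path, which is the motivating example of [10]. Let $Q^+$ be a tiny perturbation of $\pi\pi^T$, where $\pi$ lists the centered positions of the vertices. For every $B$ the lowest eigenvector is then close to $\pi$, and hence monotone. The sweep sees all prefixes of the path, and the ratio is exactly 1.

Our hard instance is a **spider**, in which many paths hang from a root by light edges. The demand graph has two parts. The first sits on one leg and makes one cut very sparse, while contributing little to the spectrum. The second is spread over many other legs and dictates the eigenvector. We arrange for every threshold of this eigenvector to cut a lot of capacity.

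One quantity connects the two parts: the total variation $\tau$, along a leg, of the potentials generated by $Q^+$. If $\tau$ is small, then a large demand, of order $\log^2 n/\tau$, can be hidden across a unit edge. If $\tau$ is large, then the eigenvector can be made to oscillate, so that each sweep cut separates only $O(1/\tau)$ demand per unit of capacity. The ratio is $\Omega(\log^2 n)$ for every value of $\tau$.

### 2.3 Contributions and Perspective

Our main contribution is the lower bound of Theorem 3.2. The lower bounds of Guattery and Miller [6] and of Gunluk and Oliveira [7] concern the eigenvectors of the input graph, which is what modification is designed to circumvent. Trevisan [16] gives limits on Cheeger-type inequalities for general demands, in terms of the values of relaxations. Anari and Oveis Gharan [1] show that cut-dominated matrices cannot always reduce effective resistances, using a path with dyadic shortcuts. None of these bounds the sweep cuts of an arbitrary matrix. Our Lemma 3.5 is similar in spirit to the example of [1] and to the logarithmic growth of triangular truncation [11].

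The matching upper bound, Theorem 3.1, relies on the $\ell_1$ length of electrical flows, a quantity familiar from oblivious routing [9]. It uses Räcke's passage from tree metrics to tree capacities [14], and it averages inverse Laplacians, much as [5] averages electrical routings. Inspecting the cuts of Räcke's trees directly gives an $O(\log n)$ approximation for every $B$ [14, 13]. Our result shows that a second logarithm is the exact price of replacing this inspection by one eigenvector.

Our last contribution, Theorem 4.1, concerns the goal of approaching a maximizer spectrally. Corollary 3.1 of [10] shows that this suffices for the eigenvalue. We show that it does not suffice for the cut. The loss can be $n^{1-\varepsilon}$, although $O(n)$ is guaranteed on every graph [12].

## 3 The Approximation Ratio of Spectral Modification

We first define the objects and state the results. The proofs are in Sections 3.3 and 3.4.

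### 3.1 Definitions of Graph Objects

**Definition 3.1** (Canonical Tree and Maximizer, after [10])**.** *A canonical tree for $G$ is a tree $\mathcal T$ whose vertex set contains $V$, with all leaves in $V$, in which each edge $e$ has weight $cut_G(S_e)$. Here $S_e$ is the part of $V$ on one side of $e$. The tree is an $\alpha$-cut approximator if every cut $S$ of $G$ extends to a cut of $\mathcal T$ of weight at most $\alpha\cdot cut_G(S)$. Its spectral maximizer is the graph $H$ whose Laplacian is the Schur complement of $L_{\mathcal T}$ on $V$.*

We denote by $diam(\mathcal T)$ the largest number of edges on a path of $\mathcal T$.

**Definition 3.2** (Spider)**.** *The tree $G_m$ has a root $o$ and $m^{90}$ legs. Each leg is a path of $m$ vertices with unit weights. Its first vertex, the head, is joined to $o$ by an edge of weight $\omega=m^{-3}$, the stem.*

The spider has $n=m^{91}+1$ vertices. We have not optimized the exponents.

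### 3.2 Upper and Lower Bounds

**Theorem 3.1** (Rounding)**.** *Let $G$ be a connected weighted graph.*

*(i) If $H$ is the maximizer of an $\alpha$-cut approximator $\mathcal T$, then $ratio(G,L_H,B)\le\alpha\cdot diam(\mathcal T)$ for all $B$.*

*(ii) There is a modifier $Q$ such that $ratio(G,Q,B)=O(\log^2 n)$ for all $B$.*

**Theorem 3.2** (Limit of Spectral Modification)**.** *There is a constant $c>0$ such that the following holds for all large $m$. For every modifier $Q$ on the vertices of $G_m$ there is a demand graph $B$ for which $\lambda_2(Q,B)$ is simple and*
$$ratio(G_m,Q,B)\ge c\log^2 n.$$

Räcke and Shah [15] show the existence of cut approximators with $\alpha=O(\log n\log\log n)$ and logarithmic height. With these trees, the maximizers of [10] are therefore optimal in the worst case among all modifiers, up to a factor of $O(\log\log n)$.

### 3.3 Proof of the Upper Bounds

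For a graph $A$, let $\|x\|_A=\sum_{(u,v)\in A}w_A(u,v)|x_u-x_v|$. This equals $\int cut_A(\{x>\theta\})\,d\theta$. Let $b_{uv}=e_u-e_v$.

**Lemma 3.1.** *Suppose that $\|Q^+b_{uv}\|_G\le D$ for all $u,v$, and that $1_S^TQ1_S\le\alpha\cdot cut_G(S)$ for all $S$. Then every lowest eigenvector of $(Q,B)$ has a sweep cut $S$ with*
$$cut_G(S)/cut_B(S)\le D\lambda_2(Q,B)\le \alpha D\,\phi(G,B).$$

*Proof.* Let $\lambda=\lambda_2(Q,B)$. Up to an additive constant, a lowest eigenvector satisfies
$$x=\lambda Q^+L_Bx=\lambda\sum_{(u,v)\in B}w_B(u,v)(x_u-x_v)\,Q^+b_{uv}.$$
Hence $\|x\|_G\le\lambda D\|x\|_B$, and some threshold satisfies the first inequality. The second follows by using the indicator of an optimal cut as a test vector. □

**Lemma 3.2.** *If $H$ is the maximizer of a canonical tree $\mathcal T$, then $\|L_H^+b_{uv}\|_G\le diam(\mathcal T)$.*

*Proof.* Up to a constant, $L_H^+b_{uv}$ is the restriction to $V$ of the potential of a unit current from $u$ to $v$ in $\mathcal T$. This is $\sum_e 1_{S_e}/cut_G(S_e)$, where $e$ ranges over the $u$–$v$ path and $S_e$ is the side containing $u$. Each term has norm 1. □

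*Proof.* (of Theorem 3.1) The quadratic form of a Schur complement is a minimum over extensions, so $cut_H(S)\le\alpha\cdot cut_G(S)$. Part (i) now follows from the two lemmas.

For (ii), we claim that there is a distribution on canonical trees $T$, with vertex set exactly $V$ and diameter at most $2\log_2 n$, such that $\mathbb E\,cut_T(S)=O(\log n)\,cut_G(S)$ for all $S$. We argue as in [14]. By the minimax theorem and continuity, it suffices to take a distribution $(\gamma_S)$ of full support on the cuts, and to find one such tree with $\sum_S\gamma_S\,cut_T(S)/cut_G(S)=O(\log n)$.

Define the metric $d(u,v)=\sum_S\gamma_S|1_S(u)-1_S(v)|/cut_G(S)$. Then $\sum_{(u,v)\in G}w_{uv}d(u,v)=1$. The sum to be bounded equals $\sum_{(u,v)\in G}w_{uv}d_T(u,v)$, where $d_T(u,v)$ is the $d$-length of the $u$–$v$ path in $T$.

By [3], there is a random rooted tree with leaves $V$ and node labels $\Delta$, at least halving from parent to child, such that
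$$d(u,v)\le\Delta(lca(u,v))\quad\text{and}\quad \mathbb E\,\Delta(lca(u,v))=O(\log n)\,d(u,v).$$
Contract each internal node with a child having the most leaves. This gives a tree $T$ on $V$ of depth at most $\log_2 n$. A surviving edge directly below a node $a$ joins two leaves under $a$, so its $d$-length is at most $\Delta(a)$. Thus $d_T(u,v)\le4\Delta(lca(u,v))$, and the claim follows.

Now let $Q=(\mathbb E\,L_T^+)^+$. Lemma 3.2 and the triangle inequality give $\|Q^+b_{uv}\|_G\le2\log_2n$. Operator convexity of the inverse gives $Q\preceq\mathbb E\,L_T$. So Lemma 3.1 applies with both $\alpha$ and $D$ of order $\log n$. □

### 3.4 Proof of the Lower Bound

Fix $G=G_m$ and $Q$. Put $h=\ln m$ and $P=h^4$. Asymptotic notation refers to $m\to\infty$ and is uniform in $Q$. The **load** of a cut is $cut_B(S)/cut_G(S)$. We need a demand graph for which some cut has $\Omega(h^2)$ times the load of every sweep cut.

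Let $Q_o$ be $Q$ with the row and column of the root removed. Set $g_u=Q_o^{-1/2}e_u$ and $g_o=0$. Every $x$ with $x_o=0$ can be written uniquely as $x_u=\langle\xi,g_u\rangle$, and then $x^TQx=|\xi|^2$. So the lowest eigenvectors of $(Q,B)$ correspond to the top eigenvectors $\xi$ of
$$M_B=\sum_{(u,v)\in B}w_B(u,v)(g_u-g_v)(g_u-g_v)^T.$$
We denote the two largest eigenvalues of $M_B$ by $\mu_1(B)\ge\mu_2(B)$. We write $s_j$ for the vector of the head of leg $j$, and $\rho_j=|s_j|^2$.

For an edge $e=(u,v)$ of $G$, let $a_e=\sqrt{w_e}\,(g_u-g_v)$. We scale $Q$ so that
$$\max_{|\xi|=1}\sum_{e\in E}\langle\xi,a_e\rangle^4=1.\tag{1}$$
In particular $|a_e|\le1$ for every edge, and so $\omega\rho_j\le1$ for every leg.

We need three lemmas. The first uses the second-order condition for a fourth moment, as in independent component analysis [4].

**Lemma 3.3** (Spectral Gap)**.** *There is a demand graph $B_0$ with all loads at most 1, with $\mu_1(B_0)=1$ and $\mu_2(B_0)\le1/3$.*

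*Proof.* Let $\xi$ attain (1), and give each $e\in E$ the weight $w_e\langle\xi,a_e\rangle^2\le w_e$. Then $\xi^TM_{B_0}\xi=1$. For a unit vector $\zeta\perp\xi$ and every real $t$ we have $\sum_e\langle\xi+t\zeta,a_e\rangle^4\le(1+t^2)^2$. The terms of order $t$ and $t^2$ give $\zeta^TM_{B_0}\xi=0$ and $6\,\zeta^TM_{B_0}\zeta\le2$. □

**Lemma 3.4** (Hiding a Stem)**.** *Let $B_0$ have all loads at most 1, and let $\mu=\mu_1(B_0)\geq 3\mu_2(B_0)$. If at least $h^3$ legs satisfy $\omega\rho_j\le\mu/P$, then the conclusion of Theorem 3.2 holds for $Q$.*

*Proof.* Choose $\lceil h^3\rceil$ such legs and add their stems to $B_0$, each with weight $\omega$. This changes $M_{B_0}$ by $o(\mu)$ in norm.

Next, as in [7], add a complete graph of negligible weight and perturb its weights. The matrices $(g_u-g_v)(g_u-g_v)^T$ span all symmetric matrices, so the perturbation can rotate the top eigenvector slightly in any direction. We obtain a graph $B_1$ with loads at most 3, with $\mu_1(B_1)\ge\mu$ and $\mu_2(B_1)\le\mu/2$, whose top eigenvector $\xi$ gives a vector $x$ with distinct entries.

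After a change of sign, at least half of the chosen heads have positive values $z_1>z_2>\cdots$. Let $\kappa=\lceil h^2\rceil$. There are indices $\kappa\le i<j$ for which $q=z_j/z_i$ satisfies $q(1-q)\le1/\kappa$. Indeed, either two consecutive values from $z_\kappa$ on have ratio at least $1-1/\kappa$, or the last value is at most $(1-1/\kappa)^{h^3/2-\kappa}z_\kappa\le z_\kappa/\kappa$.

Let $u,v$ be the heads with values $z_i,z_j$. Form $B$ from $B_1$ as follows:

- add $\kappa\omega q$ to the weight of $(u,v)$;
- add $\kappa\omega(1-q)$ to the weight of $(v,o)$;
- subtract $\kappa\omega q(1-q)\le\omega$ from the weight of $(u,o)$.

All weights remain nonnegative, and
$$M_B=M_{B_1}+\kappa\omega\,(g_v-qg_u)(g_v-qg_u)^T.$$
The new term annihilates $\xi$ and has norm at most $4\kappa\mu/P=o(\mu)$. So $\xi$ is still the simple top eigenvector.

The leg of $v$ now has load at least $\kappa$. Let $S$ be the side of a sweep cut that does not contain $o$. If $S$ avoids $u$ and $v$, its load is at most 3. Otherwise $S$ contains the heads with values $z_1,\dots,z_\kappa$. Then $cut_G(S)\ge\kappa\omega$, and its load is at most 4. □

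The next lemma is the source of both logarithms.

**Lemma 3.5** (Nested Demands)**.** *Let $\ell\ge9$ and $\tau>0$. Let $p_1,\dots,p_\ell$ be vectors such that $\sum_{v<\ell}|\langle p_u,p_{v+1}-p_v\rangle|\le\tau$ for every $u$. Then there are an index $k$ and a graph $A$, with edges of the form $(k-i,k+i)$ and total weight $\Theta(\log^2\ell)/\tau$, such that*
$$\Big\|\sum_{(u,v)\in A}w_A(u,v)(p_u-p_v)(p_u-p_v)^T\Big\|\le1.$$

*Proof.* Let $b=\lfloor\ell/3\rfloor$. For $b<k\le2b$ and $1\le i\le b$, put $d_{k,i}=p_{k+i}-p_{k-i}$. For $i\le j$ we have
$$|\langle d_{k,j},d_{k,i}\rangle|\le\sum_{u\in\{k-j,\,k+j\}}\ \sum_{v=k-i}^{k+i-1}|\langle p_u,p_{v+1}-p_v\rangle|.$$
Divide by $ij$, and sum over all $k$ and all $i\le j$. For a pair $(u,v)$, let $D=v-u$ if $v\ge u$, and $D=u-v-1$ otherwise. Given $i$ and $j$, the term of $(u,v)$ appears for at most one $k$, and only if $j-i\le D<j+i$. For each $i$ there are at most $\min(2i,D+1)$ such indices $j\geq i$, and each is at least $\max(i,(D+1)/2)$. The total coefficient of the term is therefore at most
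$$\sum_{i\le D+1}\frac4{D+1}+\sum_{i>D+1}\frac{D+1}{i^2}\le5.$$
By symmetry, $\sum_k\sum_{i,j}|\langle d_{k,i},d_{k,j}\rangle|/(ij)\le10\ell\tau$. Fix a $k$ for which the inner sum is at most $40\tau$, and write $d_i=d_{k,i}$.

Let $\nu=\sum_{i\le b}1/i$, and let $J$ be the set of $i$ with $\sum_j|\langle d_i,d_j\rangle|/j\le80\tau/\nu$. By Markov's inequality, $\sum_{i\in J}1/i\ge\nu/2$. The matrix $\sum_{i\in J}d_id_i^T/i$ has the same nonzero eigenvalues as $(\langle d_i,d_j\rangle/j)_{i,j\in J}$. Its norm is thus at most the largest absolute row sum of the latter, which is at most $80\tau/\nu$. It remains to give the edge $(k-i,k+i)$ the weight $\nu/(80\tau i)$, for each $i\in J$. □

*Proof.* (of Theorem 3.2) We proceed in six steps.

**Step 1: Nearly orthogonal legs.** If at least $h^3$ legs have $\omega\rho_j\le1/P$, we are done by Lemmas 3.3 and 3.4. If two vertices of one leg have $|g_u-g_v|^2\ge P$, we are done by Lemma 3.4, with $B_0$ the unit edge $(u,v)$. We may therefore assume that $|g_u-g_v|^2\le P$ within each leg, and that all but $h^3$ legs have $m^3/P\le\rho_j\le m^3$.

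By pigeonholing, there is a $\rho\in[m^3/P,m^3]$ such that at least $m^{89}$ legs have $\rho\le\rho_j\le(1+1/h)\rho$. Say that two legs conflict if they have edges $e,f$, stems included, with $|\langle a_e,a_f\rangle|>m^{-19}$. By (1) we have $\sum_f\langle a_e,a_f\rangle^4\le1$, so a leg conflicts with at most $m^{77}$ others.

Let $N=m^9$, and let $C$ be a large absolute integer constant, fixed in Step 5. From the $m^{89}$ legs, greedily **select** $(2C+1)N+1$ legs with no conflicts. Each $g_u$ is a combination of the vectors $a_e$ of its leg, with coefficients of total absolute value at most $2m^{3/2}$. Hence
$$|\langle g_u,g_v\rangle|\le m^{-15}\quad\text{for $u,v$ in different selected legs.}\tag{2}$$
The demand graph will touch only the selected legs and the root.

For $v$ in a selected leg $j$, write $g_v=F_vs_j+p_v$ with $p_v\perp s_j$. Then
$$(F_v-1)^2\rho_j+|p_v|^2\le P,\quad\text{and so}\quad|F_v-1|\le Pm^{-3/2}.\tag{3}$$
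Define
$$\tau_j=\max_{u}\sum_{(v,v')}|\langle p_u,p_v-p_{v'}\rangle|,$$
where $u$ ranges over the vertices of leg $j$ and $(v,v')$ over its unit edges. Let $u_j$ attain the maximum.

A selected leg with the smallest $\tau_j$ is the **hidden** leg, and we give it index 0. Set $\tau=\max(\tau_0,\omega\rho)$. Since $\tau_0\le 2mP$, we have $1/P\le\tau\le\rho$. Divide the other selected legs into $N$ **decoys**, $CN$ **upper anchors** and $CN$ **lower anchors**. Let $A^+$ and $A^-$ be the sets of heads of the upper and lower anchors.

**Step 2: The hidden demands.** By (3) and pigeonholing, the hidden leg contains a set $U$ of at least $\sqrt m/2$ vertices on which $(F_u-F_v)^2\rho_0\le4P/m$. By the triangle inequality, the vectors $(p_u)_{u\in U}$, in path order, satisfy the hypothesis of Lemma 3.5. Let $B^*$ be the resulting graph with its weights divided by 16. Its total weight is $W=\Theta(h^2/\tau)=O(h^2P)$, and
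$$\|M_{B^*}\|\le\frac2{16}+2W\cdot\frac{4P}m\le\frac14.\tag{4}$$
All edges of $B^*$ cross one unit edge of the tree $G$. Hence every demand graph containing $B^*$ has a cut of load $\Omega(h^2/\tau)$.

**Step 3: The eigenvector.** We now prescribe the vector $\xi=\sum_j\xi_j$, with one term for each selected leg. For the hidden leg, $\xi_0=0$. For an upper or lower anchor, $\xi_j=\pm s_j/\rho_j$ respectively. For a decoy,
$$\xi_j=\frac{z_js_j+(z_j/2+\sigma_j)\,p_{u_j}}{\rho_j},$$
where $\sigma_j\in\{\pm1/100\}$ and $z_j$ are to be chosen. Put $x_v=\langle\xi,g_v\rangle$, and put $\hat x_v=\langle\xi_j,g_v\rangle$ for $v$ in leg $j$. On a decoy,
$$\hat x_v=z_jF'_v+\sigma_jf_v,\qquad\text{where } f_v=\langle p_{u_j},p_v\rangle/\rho_j\ \text{ and }\ F'_v=F_v+f_v/2.$$
By (3), $|f_v|\le P/\rho$ and $F'_v=1+O(Pm^{-3/2})$.

Let $\eta=m^{-5}$. We claim that the parameters can be chosen so that:

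**(a)** Every selected leg has a vertex with $\hat x\le1$ and a vertex with $\hat x\ge-1$.

**(b)** If $\tau=\tau_0$, then for every $\theta\in[-1,1]$ at least $N\tau/(800\rho)$ unit edges of decoys have one end with $\hat x<\theta-2\eta$ and the other with $\hat x>\theta+2\eta$.

Property (a) holds for the anchors and the hidden leg, because of their heads. For a decoy with a given $\sigma_j$, it says that $z_j$ lies in an interval $I$ with endpoints $\pm1+o(1)$. Choose $\sigma_j$ uniformly, and then $z_j$ uniformly in $I$, independently for each decoy.

For (b), fix $\theta\in[-1,1]$. The value $\hat x_v$ increases with $z_j$, and it equals $\theta$ at $z(v)=(\theta-\sigma_jf_v)/F'_v$, which belongs to $I$. So an edge $(v,v')$ straddles $\theta$ with margin $3\eta$ for a set of $z_j\in I$ of measure at least $|z(v)-z(v')|-12\eta$. The average of $|z(v)-z(v')|$ over the two values of $\sigma_j$ is at least $|f_v/F'_v-f_{v'}/F'_{v'}|/100$. Since $|I|\le3$, the expected number of such edges in the decoy is at least
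$$\frac13\left(\frac{\tau_j-O(P^2m^{-1/2})}{100\rho_j}-12m\eta\right)\ge\frac{\tau}{400\rho}.$$
Here we used $\tau_j\ge\tau\ge1/P$ and $\tau/\rho\ge m^{-3}$. Each decoy contributes at most $m$ edges. By Hoeffding's inequality, the total is below $N\tau/(800\rho)$ with probability at most $\exp(-\Omega(Nm^{-8}))=e^{-\Omega(m)}$. A union bound over an $\eta$-net of $[-1,1]$ proves the claim.

Fix such parameters, and expand $\xi=\sum_{u\ne o}y_ug_u$. The head of an anchor has coefficient $\pm1/\rho_j$. A decoy contributes $(z_j/2+\sigma_j)/\rho_j$ at $u_j$, and $(z_j/2-\sigma_j+o(1))/\rho_j$ at its head. All other coefficients vanish. Thus $\sum|y_u|=O(N)$, and (2) gives
$$|x_v-\hat x_v|\le\eta\quad\text{on all selected legs.}\tag{5}$$

**Step 4: The remaining demands.** Define $y_o$ so that $y$ sums to zero. Since $M_B\xi=\sum_u(L_Bx)_ug_u$, we have $M_B\xi=\xi$ whenever $L_Bx=y$. We take $B=B^*+B'$, and we construct $B'$ so that $L_{B'}x=y'$, where $y'=y-L_{B^*}x$.

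View $y'$ as a vector of supplies. If $x_u>x_v$, then an edge of weight $f/(x_u-x_v)$ **sends** $f$ units from $u$ to $v$: it contributes $f$ to $(L_{B'}x)_u$ and $-f$ to $(L_{B'}x)_v$.

Each vertex $u\notin A^+\cup A^-$ with $y'_u>0$ sends its supply in equal parts to the vertices of $A^-$. Each such vertex with $y'_u<0$ receives its deficit in equal parts from $A^+$. We call these edges **connectors**. Recall that $x=\pm1+o(1)$ on $A^\pm$. The following cases show that all connectors run downhill, over a drop of at least $1/2$, and they bound the weights.

- On a decoy with $|z_j|\ge3/100$, both supplies have the sign of $z_j$, and $x=z_j+o(1)$. Its connectors have total weight $\frac{|z_j|+o(1)}{(1+|z_j|)\rho}\le\frac{1+o(1)}{2\rho}$.
- On a decoy with $|z_j|<3/100$, the supplies have total absolute value at most $0.06/\rho$, and the drops exceed $0.9$. The same bound holds.
- On the hidden leg $|x|\le\eta$, so the supplies have total absolute value at most $4W\eta=o(1/\rho)$. The same bound holds again.
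- At the root, $x_o=0$ and $|y'_o|\le(1+o(1))N/\rho$.

In total the connectors carry at most $3N/\rho$ units. So each anchor head meets connectors of total weight $O(1/(C\rho))$, and it is left with a supply $y''_a=\pm(1+O(1/C))/\rho$. These remaining supplies sum to zero. Let $Y=\sum_{a\in A^+}y''_a$, and send $y''_a|y''_b|/Y$ units from each $a\in A^+$ to each $b\in A^-$. This uses edges of weight $(1+O(1/C))/(2\rho CN)$, and it completes $B'$.

**Step 5: The vector $\xi$ is the top eigenvector.** Let $\zeta$ be a unit vector, put $X_u=\langle\zeta,g_u\rangle$, and suppose that $\sum_{A^+}X_a=\sum_{A^-}X_b$. This is one linear constraint on $\zeta$. Let $Z_j$ be the maximum of $X_u^2$ on leg $j$. By (2) and (3), the Gram matrix of any set of vectors $g_u$, one from each selected leg, has norm at most $(1+o(1))\rho$. Hence
$$\sum_{j\text{ selected}}Z_j\le(1+o(1))\rho.$$

The constraint implies $\sum_{a\in A^+,\,b\in A^-}(X_a-X_b)^2\le CN\sum_{a\in A^+\cup A^-}X_a^2$. So the edges between anchors contribute at most $\frac{1+O(1/C)}{2\rho}\sum_{\text{anchors}}Z_j$ to $\zeta^TM_B\zeta$.

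For a connector $(u,a)$, we use $(X_u-X_a)^2\le(1+C^{-1/2})X_u^2+(1+C^{1/2})X_a^2$. Since $X_o=0$, the weight bounds of Step 4 show that the connectors contribute at most
$$\frac{1+O(C^{-1/2})}{2\rho}\sum_{\text{decoys, hidden}}Z_j+\frac{O(C^{-1/2})}{\rho}\sum_{\text{anchors}}Z_j.$$
Together with (4), this gives $\zeta^TM_B\zeta\le3/4+O(C^{-1/2})$, which is less than 1 for a large constant $C$. By the Courant–Fischer theorem, $\mu_2(B)<1$. Since $M_B\xi=\xi$, the top eigenvalue is simple and its eigenvector is $\xi$.

**Step 6: The sweep cuts.** Take a sweep cut of $x$ with threshold $\theta$. Let $S$ be the side not containing $o$, and let $k$ be the number of selected legs that meet $S$.

Each selected leg meets edges of $B'$ of total weight $O(1/\rho)$. If $S$ meets the hidden leg, then it contains $A^+$ or $A^-$, and in that case $W\le N/\rho\le k/\rho$. So $cut_B(S)=O(k/\rho)$ in all cases. We now show that $cut_G(S)=\Omega(k\tau/\rho)$.

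- Suppose $\tau=\omega\rho$. Each of the $k$ legs has its stem or a unit edge cut, so $cut_G(S)\ge k\omega=k\tau/\rho$.
- Suppose $|\theta|>1+\eta$. By (a) and (5), no selected leg lies entirely in $S$. Each of the $k$ legs has a unit edge cut, so $cut_G(S)\ge k\ge k\tau/\rho$.
- Suppose $\tau=\tau_0$ and $|\theta|\le1+\eta$. Apply (b) at the point of $[-1,1]$ nearest to $\theta$. By (5), at least $N\tau/(800\rho)$ unit edges are cut, while $k=O(N)$.

Every sweep cut therefore has load $O(1/\tau)$. By Step 2 some cut has load $\Omega(h^2/\tau)$, and $h=\Theta(\log n)$. □

## 4 Spectral Similarity Does Not Preserve Sweep Cuts

Lemma 3.1 uses the eigenvector equation of the modifier, and not only its Rayleigh quotient. We now show that its conclusion can fail badly for a spectrally similar matrix, even with the standard demand graph $K$.

**Theorem 4.1** (Instability of Rounding)**.** *For every $\varepsilon\in(0,1)$ there are arbitrarily large weighted graphs $G$ with the following properties.*

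*(i) $G$ is $(1+\varepsilon)$-spectrally similar to a tree on $V$ of diameter $O_\varepsilon(\log n)$.*

*(ii) $G$ is $O(1)$-spectrally similar to the maximizer $H$ of a 4-cut approximator of diameter $O_\varepsilon(\log n)$.*

*(iii) $ratio(G,L_H,K)=O_\varepsilon(\log n)$, but $ratio(G,L_G,K)\ge n^{1-\varepsilon}$.*

By (ii) and Lemmas 3.1 and 3.2, these graphs satisfy $\phi(G,B)\le O_\varepsilon(\log n)\,\lambda_2(L_G,B)$ for all $B$. So the extended Cheeger inequality of [10] can hold while every sweep cut is poor.

*Proof.* **Construction.** Fix a large integer $q=q(\varepsilon)$, and then an integer $a\ge4$ with $\log a/\log(aq)>1-\varepsilon$. Let $R=aq$, and let $k$ be large. Take two copies of $\{0,\dots,R^k-1\}$, and two more vertices $s,t$. The number $i$ has **height** $i$ in the first copy and $i+2$ in the second. The heights of $s$ and $t$ are $-1$ and $R^k+2$.

Write $i=\sum_{j<k}(ac_j+d_j)R^j$, with $0\le c_j<q$ and $0\le d_j<a$. Within one copy, the numbers that share $(c_0,\dots,c_{k-1})$ form a **chain**. There are $2q^k$ chains. For each chain, add a path from $s$ to $t$ through its vertices in increasing order. The weight of an edge is the reciprocal of its height difference. Finally, add an edge $(s,t)$ of weight $q/a^k$, and pendant edges $(s,s')$ and $(t,t')$ of a large weight $\Lambda$. Thus $n=2R^k+4$.

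An edge inside a chain has **level** $j$ if $d_j$ is the highest digit that changes along it. Its height difference is $R^j-(a-1)\frac{R^j-1}{R-1}$, so its weight lies in $[R^{-j},2R^{-j}]$. The heights in a chain span at most $R^k/q$. Hence the lighter of its two edges to $s$ and $t$, its **long edge**, has weight at most $3R^{-k}$. We assign level $k$ to the long edge. Removing $(s,t)$ and all long edges separates $s$ from $t$, at a cost of at most $(q+6)/a^k$.

**Part (i).** We obtain a tree $T$ by moving edges without changing their weights. Consider a chain whose long edge is at $t$; the others are treated in mirror image. For each edge of level $j<k$, move its lower end by setting the digits $d_0,\dots,d_{j-1}$ of that end to zero. Move the long edge so that it joins $s$ to the first vertex of the chain, and merge it with the edge already there.

Each later vertex of the chain now hangs from the vertex obtained by decrementing its lowest nonzero digit $d_j$. So $T$ is a tree of diameter $O(ak)$.

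Fix a vector $x$. Moving an edge $e$ of level $j$ changes the difference of $x$ across it by a sum of differences $\nabla_f$ along its chain. For a long edge there is also a term $x_t-x_s$. For each $l\ge1$, the sum contains at most $a^l$ edges $f$ of level $j-l$. By Cauchy–Schwarz, these satisfy
$$w_e\Big(\sum_f\nabla_f\Big)^2\le3q^{-l}\sum_fw_f\nabla_f^2.$$
For a fixed $l$, each $f$ is used by at most one $e$. Moreover, the long edges have total weight at most $(6/q)\,w_{st}$. The triangle inequality in $\ell_2$ now gives
$$\Big|\sqrt{x^TL_Tx}-\sqrt{x^TL_Gx}\Big|\le\Big(\sqrt{6/q}+\sum_{l\ge1}\sqrt{3q^{-l}}\Big)\sqrt{x^TL_Gx}.$$
This proves (i) for large $q$, uniformly in $k$ and $\Lambda$.

**Part (ii).** Let $T'$ be $T$ with canonical weights. By (i), each weight changes by a factor of at most 2, so $T'$ is 4-spectrally similar to $G$. Regard the vertices of $T'$ as internal, and attach each $v\in V$ as a leaf to its copy, with weight $\deg_G(v)$. The result is a 4-cut approximator. Its maximizer satisfies
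$$x^TL_Hx=\min_y\Big(y^TL_{T'}y+\sum_v\deg_G(v)(x_v-y_v)^2\Big).$$
Taking $y=x$ gives $L_H\preceq4L_G$. Conversely, for every $y$ we have
$$x^TL_Gx\le2y^TL_Gy+4\sum_v\deg_G(v)(x_v-y_v)^2,$$
which gives $L_G\preceq8L_H$.

**Part (iii).** The bound for $H$ follows from Theorem 3.1(i). For $G$, fix $k$ and let $\Lambda\to\infty$. Then $L_K/\Lambda$ tends to the Laplacian of the complete graph on $\{s,s',t,t'\}$ with weights $1/4$.

Normalize a lowest eigenvector so that $x_s=0$, $x_t\ge0$ and $x^TL_Kx=\Lambda$. Let $\pi$ be the height function, rescaled so that $\pi_s=0$ and $\pi_t=1$, and extended by $\pi_{s'}=0$ and $\pi_{t'}=1$. Comparison with $\pi$ gives $x^TL_Gx\le(1+o(1))\,\pi^TL_G\pi$, which is bounded.

So $x$ is bounded, and each of its limit points has $x_{s'}=0$, $x_t=x_{t'}=1$, and energy at most that of $\pi$. By the choice of weights, $\pi$ is harmonic away from $s$ and $t$, so it is the unique energy minimizer with these boundary values. Hence $x\to\pi$. For large $\Lambda$, the vector $x$ respects every strict inequality between heights.

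Consider a sweep cut that separates $s$ from $t$. There is a $\theta\in(-1,R^k+2)$ such that it separates the heights below $\theta$ from those above. The level-0 edges form unit-weight paths, which span the heights $[ia,\,ia+a-1]$ in the first copy and $[ia+2,\,ia+a+1]$ in the second. The lowest of these paths extends to $s$ by a unit edge, and the highest extends to $t$. Since $a\ge4$, the interiors of these ranges cover $(-1,R^k+2)$. So the cut has weight at least 1. The same is true of any cut containing a pendant edge.

Every cut has $cut_K(S)\le(1+o(1))\Lambda$, so these two kinds of sweep cut have $cut_G(S)/cut_K(S)\geq(1-o(1))/\Lambda$. Any other cut has $s,s',t,t'$ on one side, and its ratio is bounded below independently of $\Lambda$. On the other hand, the cut through the long edges shows that
$$\phi(G,K)\le(1+o(1))\frac{q+6}{a^k\Lambda}.$$
For large $\Lambda$ we conclude that $ratio(G,L_G,K)\ge a^k/(2q+12)$. By the choice of $a$, this exceeds $n^{1-\varepsilon}$ for large $k$. □

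## Conclusion

When the modifier is fixed before the demands and the lowest eigenvector is swept, the optimal worst-case approximation ratio is $\Theta(\log^2n)$. Exact maximizers of suitable trees come within $O(\log\log n)$ of this limit. Their guarantee comes from the shortness of their electrical flows, which spectral similarity does not preserve. This suggests the hypothesis of Lemma 3.1 as a target for practical modification algorithms.

Two questions remain open here. The first is whether a Laplacian can always attain $O(\log^2n)$. This would follow if the $O(\log n)$-cut approximators of [8] can be given logarithmic diameter. The second is whether sweeping several eigenvectors of the modifier can improve on the bound of Theorem 3.2.

## References

[1] N. Anari and S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. In *FOCS*, 2015.

[2] M. Cucuringu, I. Koutis, S. Chawla, G. Miller, and R. Peng. Simple and scalable constrained clustering: a generalized spectral method. In *AISTATS*, 2016.

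[3] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69(3), 2004.

[4] A. Frieze, M. Jerrum, and R. Kannan. Learning linear transformations. In *FOCS*, 1996.

[5] G. Goranci, M. Henzinger, H. Räcke, S. Sachdeva, and A. R. Sricharan. Electrical flows for polylogarithmic competitive oblivious routing. In *ITCS*, 2024.

[6] S. Guattery and G. L. Miller. On the quality of spectral separators. *SIAM J. Matrix Anal. Appl.*, 19(3), 1998.

[7] K. Gunluk and T. Oliveira. Polynomial lower bounds on eigenvector sweeps for sparsest cut. arXiv:2612.36995.

[8] M. Hajiaghayi. One tree for all cuts: tight bounds and polynomial-time constructions. arXiv:2612.47002.

[9] J. Kelner and P. Maymounkov. Electric routing and concurrent flow cutting. *Theor. Comput. Sci.*, 412(32), 2011.

[10] I. Koutis and H. Le. Spectral modification of graphs for improved spectral clustering. In *NeurIPS*, 2019.

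[11] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34, 1970.

[12] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. In *STOC*, 2013.

[13] A. Mądry. Fast approximation algorithms for cut-based problems in undirected graphs. In *FOCS*, 2010.

[14] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[15] H. Räcke and C. Shah. Improved guarantees for tree cut sparsifiers. In *ESA*, 2014.

[16] L. Trevisan. Is Cheeger-type approximation possible for nonuniform sparsest cut? arXiv:1303.2730.
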